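# lil'GLR: A Stopping Rule for Linear Bandits with One Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure-exploration algorithms often stop when an estimated linear function of the arm means lies at least $\sqrt{2\beta}$ standard errors from zero. This paper asks how small the threshold $\beta$ can be if it must be valid under every adaptive sampling method. Existing thresholds pay at least one $\log\log t$ for each arm or dimension involved. We show that one is enough in total. For $K$ arms in $\mathbb R^d$, the threshold $\log\frac1\delta+(d-1)\log K+\log\log t$ is valid up to a factor $1+\epsilon$ and lower-order terms, and none of its three leading constants can be reduced. We also determine the worst-case crossing probability of a general slowly growing threshold up to constant factors, by the integral $\int\beta^{d/2}e^{-\beta}\,dt/t$. For ordinary best arm identification, this lowers the coefficient of $\log\log t$ in the standard Gaussian threshold from 4 to 1.

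## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses one of $K$ arms and sees a noisy reward. Pure-exploration tasks ask the learner to answer a question about the arm means with error probability at most $\delta$. Best arm identification (BAI) and good arm identification (GAI) are two examples. An algorithm for such a task has a sampling method, which chooses the arms, and an identifying method, which decides when to answer. The identifying method usually compares a statistic with a threshold that grows with the round $t$. When the gaps are small, $t$ is large, and this growth governs the sample complexity.

Tsai, Tsai and Lin [18] exploit this in lil'HDoC, an algorithm for GAI. They leave the sampling method alone, pull each arm $T$ times, and then identify arms with a finite form of the law of the iterated logarithm (LIL). The slack $\epsilon$ of that bound is tuned to $K$ and $\delta$, so that its multiplicative loss becomes a lower-order additive term. The approach applies to GAI because each decision concerns one arm, and hence one random walk.

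Most other tasks need statistics that pool several arms. BAI uses a difference of two means, and a linear bandit uses a least squares estimate built from all arms. Such a statistic is not a random walk, because the weight of each reward depends on later sampling decisions. Existing bounds control every arm or every direction, and pay an iterated logarithm for each (Table 1). With infinitely many arms, even $d\log t$ is unavoidable [11]. To our knowledge, the optimal threshold for finitely many arms was unknown, even for the difference of two means.

In this paper we carry the recipe of lil'HDoC over to pooled statistics. The new step is a reduction: under any sampling method, a least squares functional obeys the exponential inequality of a *single* random walk with variance inflated by $1+\epsilon$. The reduction costs a factor in probability that does not depend on $t$. Tuning $\epsilon$ to the confidence level then gives the exact order of the error probability.

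Our contributions are the following.

- We prove a finite LIL for any linear functional in a $K$-armed linear bandit (Theorem 2). It involves no bound on the parameter and no condition number. It yields the stopping rule lil'GLR (Theorem 3).
- We prove a two-sided integral test for thresholds under adaptive sampling (Theorem 4). Adaptivity leaves the LIL constant unchanged, but it turns the test for one-dimensional Brownian motion into the test for $d$-dimensional Brownian motion.
- We show that the term $(d-1)\log K$ is necessary, including its constant, when $\log d=o(\log K)$ (Theorem 5).

Section 2 discusses earlier bounds. Sections 3 and 4 give the model and two known lemmas. Section 5 contains the algorithm and its guarantees, Section 6 compares thresholds for two arms, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Background

### 2.1 Thresholds under Adaptive Sampling

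Garivier and Kaufmann [3] analyzed the generalized likelihood ratio (GLR) stopping rule for BAI with a threshold of order $\log(t/\delta)$. Their experiments used the smaller heuristic $\log((1+\log t)/\delta)$. Kaufmann and Koolen [7] obtained iterated-logarithm thresholds by multiplying one mixture martingale per arm. In the Gaussian case, each arm in the statistic contributes $2\log\log t$.

For linear bandits, the usual tool is the self-normalized bound of Abbasi-Yadkori et al. [1]. Lattimore and Szepesvári [12] state a bound for finitely many arms and a sufficiently large horizon $n$, and Tirinzoni et al. [17] state one of the same order for the confidence ellipsoid. For unrestricted covariates in continuous time, Lattimore [11] shows that the bound of [1] cannot be improved. Related lower bounds appear in [8].

| Source | Statistic | Leading terms of $\beta$ |
|---|---|---|
| [1] | linear functional, regularized | $\log\frac1\delta+\frac d2\log t$ |
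| [12] | linear functional, horizon $n$ | $\log\frac1\delta+O(d\log(d\log n))$ |
| [7] | linear functional | $\log\frac1\delta+2K\log\log t$ |
| [7] | difference of two means | $\log\frac1\delta+4\log\log t$ |

*Table 1: Earlier thresholds.*

### 2.2 Borrowed Techniques

Mixture martingales, the associated change of measure, and peeling are standard [4, 6, 14]. Decomposition into sign-compatible vectors goes back to Rockafellar [15]. Ben-Tal and Teboulle [2] showed that all weighted least squares solutions lie in one fixed polytope. Our reduction combines this geometry with Maurey's sampling argument [13] and Shtarkov's coding distribution [16]. The design in Theorem 5 is a rounded, multi-group version of the classical example of inconsistent least squares [10], and it plays the same role as the constructions in [8, 11].

## 3 Problem Setting

Let $\mathcal A$ be a set of $K$ nonzero vectors spanning $\mathbb R^d$, and let $\theta\in\mathbb R^d$ be unknown. In round $t$, the learner picks an $\mathcal F_{t-1}$-measurable arm $A_t$ and observes $Y_t=\langle A_t,\theta\rangle+\xi_t$. The noise satisfies
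$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$
An *ordinary* bandit is the case where $\mathcal A$ is the standard basis. Bernoulli rewards satisfy the noise condition even after multiplication by 2.

Put $V_t=\sum_{s\le t}A_sA_s^\top$ and $S_t=\sum_{s\le t}A_s\xi_s$. The least squares estimate satisfies $\hat\theta_t-\theta=V_t^{-1}S_t$. For a fixed $x\neq0$, define the information and the standardized error by
$$I_t=\frac1{x^\top V_t^{-1}x},\qquad Z_t=\sqrt{I_t}\,\langle x,\hat\theta_t-\theta\rangle .$$
Statements about these quantities refer only to rounds in which $V_t$ is invertible. The goal is a threshold $\beta$, as small as possible, such that $\mathbb P(\exists t: Z_t\ge\sqrt{2\beta(t)})\le\delta$ for every sampling method.

## 4 Preliminary

| Symbol | Meaning |
|---|---|
| $N_a(t)$ | number of pulls of arm $a$ in the first $t$ rounds |
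| $T$ | number of initial pulls of each arm (the warm-up) |
| $V^\circ,\ I^\circ$ | $\sum_a aa^\top$ and $1/(x^\top (V^\circ)^{-1}x)$ |
| $W_t$ | $\sqrt{I_t}\,Z_t=I_t\,x^\top V_t^{-1}S_t$ |
| $\mathcal E_t(\eta)$ | $\exp(\langle\eta,S_t\rangle-\frac12\eta^\top V_t\eta)$ |
| $\psi(u)$ | $\log(2+u)+2\log\log(2+u)$, for $u\ge0$ |
| $\varphi(b)$ | $b^{d/2}e^{-b}$ |

*Table 2: Notation. We also write $\|v\|_V^2=v^\top Vv$.*

If $n_-\le N_a(t)\le n_+$ for all arms, then
$$n_-V^\circ\preceq V_t\preceq n_+V^\circ\quad\text{and}\quad n_-I^\circ\le I_t\le n_+I^\circ. \tag{1}$$
In particular, $TI^\circ\le I_t\le tI^\circ$ after the warm-up. The function $\psi$ is increasing, and convexity of $1/(y\log^2y)$ gives
$$\sum_{j\ge0}e^{-\psi(j)}\le\frac1{2\log^22}+\frac1{3\log^23}+\frac1{\log3.5}<\frac{17}8. \tag{2}$$

We use two known lemmas.

**Lemma 1 (Method of mixtures).** For every probability measure $\Pi$ on $\mathbb R^d$ and every $\alpha>0$,
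$$\mathbb P\Big(\exists t:\int\mathcal E_t\,d\Pi\ge1/\alpha\Big)\le\alpha .$$

*Proof.* The integral is a nonnegative supermartingale starting at 1, so Ville's inequality applies. See [4, 14]. ∎

**Lemma 2 (Shtarkov sum).** Let $\mathrm{Mult}(k;m,p)$ be the multinomial probability of a count vector $k\in\mathbb Z_{\ge0}^d$ with sum $m\ge1$. Put $\Gamma_{m,d}=\sum_k\max_p\mathrm{Mult}(k;m,p)$. Then, for a constant $c_d$ depending only on $d$,
$$\Gamma_{m,d}\le\binom{m+d-1}{d-1},\qquad \Gamma_{m,d}\le c_d\,m^{(d-1)/2},\qquad \Gamma_{m,2}\le2\sqrt m .$$

*Proof.* The first bound counts the terms. See [9, 16] for the second and [19, Lemma 1] for the third. ∎

## 5 Algorithm

lil'GLR is the Gaussian GLR test with a warm-up and a new threshold. It can be combined with any sampling method.

**Algorithm 1: lil'GLR**

*Input:* arms $\mathcal A$ with $K\ge2$, warm-up $T\ge1$, threshold $\beta$, and a sampling method.

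1. Pull every arm $T$ times.
2. Let $\hat a=\arg\max_a\langle a,\hat\theta_t\rangle$.
3. If $\langle\hat a-a,\hat\theta_t\rangle\ge\sqrt{2\beta(t)}\,\|\hat a-a\|_{V_t^{-1}}$ for all $a\ne\hat a$, output $\hat a$ and stop.
4. Otherwise pull the arm chosen by the sampling method and return to step 2.

For a linear bandit, we fix $\epsilon\in(0,1]$ and use
$$\beta(t)=(1+\epsilon)^2\Big[\log\frac{5(K-1)}\delta+(d-1)\log\frac{17K}\epsilon+\psi\Big(\frac{\log(t/T)}{\sqrt\epsilon}\Big)\Big]. \tag{3}$$
For an ordinary bandit, $\beta(t)$ is the solution larger than 1 of
$$\beta-\log\beta=\log\frac{34(K-1)}\delta+\psi\Big(\frac{\log(t/T)}4\Big). \tag{4}$$

We first prove the concentration bound behind these thresholds, then correctness, and then the two optimality results.

### 5.1 A Finite LIL for Linear Functionals

This subsection needs no warm-up, and it allows idle rounds with $A_t=0$.

A *design* is an invertible matrix $V=\sum_aN_aaa^\top$ with all $N_a\ge0$. Call a set of vectors *conformal* if $\langle a,u\rangle\langle a,v\rangle\ge0$ for every arm $a$ and all $u,v$ in the set. Such vectors satisfy
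$$u^\top Vv\ge0\quad\text{for every design }V. \tag{5}$$
A *cover* is a family of conformal sets, each of size at most $d$, such that for every design $V$ the vector $V^{-1}x$ is a nonnegative combination of one of the sets. Let $M$ be the smallest size of a cover.

**Lemma 3.** We have $M\le2(2K)^{d-1}$. In an ordinary bandit, $M=1$.

*Proof.* In an ordinary bandit, take the single set $\{\operatorname{sign}(x_a)e_a:x_a\ne0\}$.

In general, call the closure of a nonempty level set of $y\mapsto(\operatorname{sign}\langle a,y\rangle)_{a\in\mathcal A}$ a *face*. Every face is a polyhedral cone whose facets are again faces. It contains no line, since the arms span $\mathbb R^d$. Each of its subsets is conformal. Choose a point $v_F$ in the relative interior of each nonzero face $F$.

We claim that every point $y$ of a $k$-dimensional face $F$ is a nonnegative combination of $v_{F_1},\dots,v_{F_k}$, for some chain of faces $F_1\subset\dots\subset F_k=F$ with $\dim F_j=j$. This is clear for $k=1$. For $k>1$, there is a largest $c\ge0$ with $y-cv_F\in F$, because $F$ contains no line. That point lies in a facet of $F$, and induction applies. So the chains of length $d$ give a cover.

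It remains to count these chains. For $j\ge2$ we have $\operatorname{span}F_{j-1}=\operatorname{span}F_j\cap a^\perp$ for some arm $a$. Hence there are at most $K^{d-1}$ sequences of spans. Given the spans and $F_{j-1}$, where $F_0=\{0\}$, there are two choices of $F_j$, one on each side of $F_{j-1}$. The number of chains is therefore at most $2^dK^{d-1}$. ∎

**Theorem 1 (Reduction to one random walk).** For every integer $m\ge1$ there is a probability measure $\Pi$, depending only on $\mathcal A$, $x$ and $m$, such that for all $\lambda\in\mathbb R$ and all $t$,
$$\int\mathcal E_t(\lambda\eta)\,\Pi(d\eta)\ \ge\ \frac1{M\Gamma_{m,d}}\exp\Big(\lambda W_t-\Big(1+\frac{d-1}m\Big)\frac{\lambda^2I_t}2\Big).$$

*Proof.* Take a cover of size $M$. Suppose that $V^{-1}x=\sum_jc_jv_j$ with $c_j>0$ and with nonzero conformal vectors $v_j$. By (5),
$$\langle x,v_j\rangle=\sum_ic_i\,v_i^\top Vv_j\ge c_j\|v_j\|_V^2>0 .$$
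We may therefore delete from the cover all vectors with $\langle x,v\rangle\le0$, and rescale the others so that $\langle x,v\rangle=1$. By repeating vectors, we write each set as a list $v_1,\dots,v_d$.

To define $\Pi$, choose one of the $M$ lists uniformly. Independently, choose a count vector $k$ with probability $\max_p\mathrm{Mult}(k;m,p)/\Gamma_{m,d}$. Let $\Pi$ be the law of $\frac1m\sum_jk_jv_j$.

Now fix a round and a sample path, and drop the index $t$. The vector $\eta^*=IV^{-1}x$ satisfies
$$\langle x,\eta^*\rangle=1,\qquad\|\eta^*\|_V^2=I,\qquad\langle\eta^*,S\rangle=W.$$
For one of the lists, $\eta^*=\sum_jp_jv_j$ with $p_j\ge0$. The first identity shows that $\sum_jp_j=1$. By (5) again,
$$p_j\|v_j\|_V^2\le v_j^\top V\eta^*=I\langle v_j,x\rangle=I\qquad\text{for every }j.$$

Let $\bar\eta$ be the average of $m$ independent draws from this list with probabilities $p$. Then $\mathbb E\bar\eta=\eta^*$ and
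$$\mathbb E\|\bar\eta\|_V^2=I+\frac1m\Big(\sum_jp_j\|v_j\|_V^2-I\Big)\le\Big(1+\frac{d-1}m\Big)I .$$
By construction, $\Pi$ dominates $(M\Gamma_{m,d})^{-1}$ times the law of $\bar\eta$. The integral is thus at least $(M\Gamma_{m,d})^{-1}\,\mathbb E\,\mathcal E(\lambda\bar\eta)$, where the expectation is over $\bar\eta$ only. Jensen's inequality finishes the proof. ∎

**Lemma 4 (One epoch).** Let $J,h,b>0$, let $m\ge1$ be an integer, and put $\rho=(1+\frac{d-1}m)\cosh^2\frac h4$. Then
$$\mathbb P\big(\exists t:\ J\le I_t\le e^hJ,\ Z_t\ge\sqrt{2b}\big)\le M\,\Gamma_{m,d}\,e^{-b/\rho}. \tag{6}$$
Moreover,
$$\mathbb P\big(\exists t:\ J\le I_t\le e^4J,\ Z_t\ge\sqrt{2b}\big)\le \lceil\sqrt{2b}\rceil\,M\,\Gamma_{\lceil2b\rceil,d}\;e^{d/2}e^{-b}. \tag{7}$$

*Proof.* Put $s=1+\frac{d-1}m$, $\ell=b/\rho$, $J'=e^{h/2}J$ and $\lambda=\sqrt{2\ell/(sJ')}$. By Lemma 1 and Theorem 1, outside an event of probability at most $M\Gamma_{m,d}e^{-\ell}$, we have $\lambda W_t-s\lambda^2I_t/2<\ell$ for all $t$. When $J\le I_t\le e^hJ$, this gives
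$$Z_t<\sqrt{s\ell/2}\,\Big(\sqrt{J'/I_t}+\sqrt{I_t/J'}\Big)\le\sqrt{2s\ell}\,\cosh\frac h4=\sqrt{2b}.$$
This proves (6).

For (7), we tune the slack to the level $b$. Take $m=\lceil2b\rceil$, and split $[J,e^4J]$ into $\lceil\sqrt{2b}\rceil$ epochs with $h=4/\lceil\sqrt{2b}\rceil$. Since $1/\rho\ge1-\log\rho$ and $\log\cosh y\le y^2/2$,
$$\frac b\rho\ge b-\frac{b(d-1)}m-\frac{bh^2}{16}\ge b-\frac d2 .$$
Sum (6) over the epochs. ∎

**Theorem 2 (Finite LIL).** Fix $\delta\in(0,1)$, $\epsilon\in(0,1]$ and $J>0$. Under any sampling method, with probability at least $1-\delta$, every round with $I_t\ge J$ satisfies
$$Z_t<(1+\epsilon)\sqrt{2\Big[\log\frac5\delta+(d-1)\log\frac{17K}\epsilon+\psi\Big(\frac{\log(I_t/J)}{\sqrt\epsilon}\Big)\Big]}.$$
Consequently, $\limsup_t|Z_t|/\sqrt{2\log\log I_t}\le1$ almost surely on the event $\{I_t\to\infty\}$.

*Proof.* Take $m=\max\{1,\lceil(d-1)/\epsilon\rceil\}$ and $h=\sqrt\epsilon$, so that $\rho\le(1+\epsilon)^2$. The first bound of Lemma 2 gives $\Gamma_{m,d}\le(3e/\epsilon)^{d-1}$. With Lemma 3, we get $M\Gamma_{m,d}\le2(17K/\epsilon)^{d-1}$.

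For each $j\ge0$, apply (6) to the epoch $[e^{jh}J,e^{(j+1)h}J]$ with
$$b=(1+\epsilon)^2\Big[\log\frac5\delta+(d-1)\log\frac{17K}\epsilon+\psi(j)\Big].$$
By (2), the total failure probability is at most $\frac{2\delta}5\cdot\frac{17}8<\delta$. In epoch $j$ we have $j\le\log(I_t/J)/\sqrt\epsilon$, which proves the first claim. For the second, apply the first to $x$ and $-x$, and let $\delta$ and $\epsilon$ tend to zero. ∎

### 5.2 Correctness of lil'GLR

**Theorem 3.** Suppose that the best arm $a^*$ is unique. Use threshold (3), or threshold (4) in an ordinary bandit. Then, under any sampling method, lil'GLR outputs an arm other than $a^*$ with probability at most $\delta$.

*Proof.* Fix $a\ne a^*$ and put $x=a-a^*$, so that $\langle x,\theta\rangle<0$. If $a$ is output in round $t$, then $Z_t\ge\sqrt{2\beta(t)}$. It suffices to show that this ever happens with probability at most $\delta/(K-1)$.

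Let $J=TI^\circ$. After the warm-up, (1) gives $0\le\log(I_t/J)\le\log(t/T)$. For threshold (3), the claim now follows from Theorem 2.

In an ordinary bandit, $Z_t$ depends only on the arms $a$ and $a^*$. Treat all other rounds as idle, so that $d=2$ and $M=1$. For $b\ge4$, the right side of (7) is at most
$$2e\,(\sqrt{2b}+1)\sqrt{2b+1}\;e^{-b}\le16\,be^{-b}.$$
Let $b_j=\beta(Te^{4j})$. Then $b_j\ge4$, because $\log34+\psi(0)>4-\log4$. If $e^{4j}J\le I_t\le e^{4j+4}J$, then $t\ge Te^{4j}$ and so $\beta(t)\ge b_j$. By (4) and (2), the probability in question is at most
$$\sum_{j\ge0}16\,b_je^{-b_j}=\frac{16\,\delta}{34(K-1)}\sum_{j\ge0}e^{-\psi(j)}\le\frac\delta{K-1}.\qquad∎$$

The same argument covers any task decided by the signs of finitely many affine functions of $\theta$, such as thresholding or top-$k$ identification. The number of functions replaces the factor $K-1$.

### 5.3 Optimality in Time and Confidence

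Call $(\mathcal A,x)$ *irreducible* if there are weights $w_a>0$ for which $\eta_0=(\sum_aw_aaa^\top)^{-1}x$ satisfies $\langle a,\eta_0\rangle\ne0$ for every arm. The difference of two ordinary arms is an example, with $d=2$.

Every problem reduces to an irreducible one. Indeed, each $\langle a,\eta_0\rangle$ is a rational function of $w$. Delete the arms for which it vanishes identically, and restrict to the span of the others. This changes neither $I_t$ nor $Z_t$, and the remaining functions are all nonzero at a generic $w$.

Call $\beta:[T,\infty)\to[\max\{d,2\},\infty)$ *regular* if $\beta$ is nondecreasing, $\beta(t)-\log t$ is nonincreasing, and $T\ge\beta(T)^2$. For the thresholds above, the last condition asks for a warm-up of order $\log^2(1/\delta)$ as $\delta\to0$. Define
$$\Lambda(\beta)=\int_T^\infty\beta(t)^{d/2}e^{-\beta(t)}\,\frac{dt}t .$$
A *crossing* is a round $t\ge KT$ with $Z_t\ge\sqrt{2\beta(t)}$.

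**Theorem 4 (Integral test).** Let $(\mathcal A,x)$ be irreducible. There are constants $c,C>0$, depending only on $(\mathcal A,x)$, such that the following statements hold for every $T$ and every regular $\beta$.

(a) Under any sampling method with warm-up $T$, a crossing occurs with probability at most $C\Lambda(\beta)$. If $\Lambda(\beta)<\infty$, there are almost surely only finitely many crossings.

(b) Let $\theta=0$ and let the noise be i.i.d. standard Gaussian. There is a sampling method with warm-up $T$, not depending on $\beta$, under which a crossing occurs with probability at least $c\min\{1,\Lambda(\beta)\}$. If $\Lambda(\beta)=\infty$, this method almost surely has infinitely many crossings.

*Proof.* See Appendix A. ∎

Finiteness of $\Lambda$ is the classical criterion for the norm of a $d$-dimensional Brownian motion [5], although $Z_t$ has only one degree of freedom. For example, suppose that $\beta(t)=\log\log t+\gamma\log\log\log t+O(1)$. Then $\Lambda(\beta)<\infty$ exactly when $\gamma>1+d/2$, whereas a single random walk needs only $\gamma>3/2$.

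### 5.4 Optimality in the Number of Arms

**Theorem 5.** For every $\gamma\in(0,1)$ there is $k_\gamma$ with the following property. Let $d\ge2$ and $K\ge k_\gamma d$, let $\theta=0$, and let the noise be i.i.d. standard Gaussian. Then there are a set of at most $K$ arms in $\mathbb R^d$, a vector $x$, a sampling method and a fixed round $t\le K^2$ such that, with probability at least $1-\gamma$,
$$1\le I_t\le K\qquad\text{and}\qquad Z_t\ge(1-\gamma)\sqrt{2(d-1)\log(K/d)} .$$

*Proof.* See Appendix B. ∎

When $\log d=o(\log K)$, this matches Theorem 2 with $J=1$, including the constant. It also shows that a bound on $Z_t^2$ of order $\log\frac1\delta+d\log(d\log n)$ cannot hold uniformly over finite arm sets. The horizon from which such a bound holds must depend on the arm set.

## 6 Comparison of Thresholds

We report no simulations. Theorem 4 lets us compare thresholds by their worst-case error directly.

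**Corollary 1.** Run Algorithm 1 on two ordinary Gaussian arms of unit variance, with a regular threshold $\beta$. Take the supremum of its error probability over all sampling methods and all pairs of distinct means. Up to universal constant factors, this supremum equals
$$\min\Big\{1,\int_T^\infty\beta(t)e^{-\beta(t)}\frac{dt}t\Big\}.$$

*Proof.* An error implies a crossing, as in the proof of Theorem 3. So Theorem 4(a) gives the upper bound.

For the lower bound, use the method of Theorem 4(b) with $x=e_1-e_2$. Under $\theta=0$, a crossing forces the algorithm to have stopped. Hence some arm $a$ is output with probability at least $\frac c2\min\{1,\Lambda(\beta)\}$. Let $\theta\to0$ through instances in which $a$ is the worse arm. On the event that the algorithm stops, the likelihood ratio at the stopping time tends to 1. Fatou's lemma gives $\liminf\mathbb P_\theta(\text{output }a)\ge\mathbb P_0(\text{output }a)$. ∎

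With $K=2$ and $T$ large enough for regularity, we obtain the following comparisons.

- **Threshold (4)** has $\Lambda=2\delta/(17\log2)$. Its worst-case error is therefore of order exactly $\delta$.
- **Threshold (4) without the term $\log\beta$** has $\Lambda$ of order at least $\delta\log(1/\delta)$. It is invalid for small $\delta$.
- **The heuristic $\log((1+\log t)/\delta)$** has $\Lambda=\infty$, so its worst-case error does not tend to zero with $\delta$. This particular failure also follows from Kolmogorov's classical test [5].
- **The Gaussian threshold of [7]** grows like $4\log\log t$, four times as fast as necessary.

## 7 Conclusion

We extended the tuned LIL bound of lil'HDoC from one arm to any linear functional of finitely many arms. The resulting threshold has leading terms $\log\frac1\delta+(d-1)\log K+\log\log t$, and it is valid under every sampling method. For a fixed arm set, an integral test gives the worst-case crossing probability of every regular threshold up to constant factors.

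Two refinements are not settled here. When $K$ is close to $d$, a gap remains between $d\log K$ in the upper bound and $d\log(K/d)$ in the lower bound. Also, we treat Bernoulli rewards through sub-Gaussianity and do not analyze the KL-based statistic.

## Appendix A: Optimality in Time and Confidence

We prove Theorem 4. All constants depend only on $(\mathcal A,x)$, and $C$ may change from line to line. Note that $\varphi$ is decreasing on $[d/2,\infty)$.

### A.1 Upper Bound

Let $J=TI^\circ$ and $b_j=\beta(Te^{4j})$. Let $G_j$ be the event that $Z_t\ge\sqrt{2b_j}$ in some round with $e^{4j}J\le I_t\le e^{4j+4}J$. By (1), a crossing in this range of information has $t\ge Te^{4j}$, so it implies $G_j$.

By (7) and Lemma 2, $\mathbb P(G_j)\le C\varphi(b_j)$. Regularity gives $\varphi(\beta(t))\ge e^{-4}\varphi(b_j)$ on $[Te^{4j},Te^{4j+4}]$. Hence $\sum_j\mathbb P(G_j)\le C\Lambda(\beta)$, which is the first claim.

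Suppose that $\Lambda(\beta)<\infty$. Almost surely only finitely many $G_j$ occur, which proves the second claim on $\{I_t\to\infty\}$. On the complement, $I_t$ is bounded, since it is nondecreasing. Letting $b\to\infty$ in (7) shows that $Z_t$ is then almost surely bounded above after the warm-up. Since $\Lambda(\beta)<\infty$ forces $\beta(t)\to\infty$, there are again finitely many crossings. ∎

### A.2 Lower Bound

**The sampling method.** Changing the sign of an arm and of its rewards changes neither $V_t$ nor $S_t$. So we may assume that $\langle a,\eta_0\rangle>0$ for all arms. Rescale $x$ so that $I^\circ=1$, which does not change $Z_t$. Then
$$x=\sum_ac_aa,\qquad c_a=w_a\langle a,\eta_0\rangle>0 .$$

Let $U_a(i)$ be the sum of the first $i$ rewards of arm $a$. After the warm-up, run stages $k=1,2,\dots$. In stage $k$, take the arms in turn and pull arm $a$ until its reward sum is at least $c_ak$. At the end of stage $k$, arm $a$ has been pulled
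$$\tau_a(k)=\min\{i\ge T:U_a(i)\ge c_ak\}$$
times. Under $\theta=0$, every stage ends almost surely.

Write $\mathbb P_\eta$ for the law under parameter $\eta$. Under all of these laws, we compute $S_t=\sum_aU_a(N_a(t))\,a$ and $Z_t$ from the rewards as if $\theta=0$. Then $\mathcal E_t(\eta)$ is the likelihood ratio of $\mathbb P_\eta$ to $\mathbb P_0$ for the first $t$ rounds.

**Good rounds.** Let $B$ be a closed ball around $\eta_0$ on which every $\langle a,\eta\rangle$ is positive. Choose $\kappa\ge2$ such that
$$2/\kappa\le c_a/\langle a,\eta\rangle\le\kappa/2\qquad\text{for all arms }a\text{ and all }\eta\in B .$$
We will choose a large constant $b_*\ge\log(5K\kappa^2)$, and then a large integer $j_*$ with $e^{j_*}>2\kappa^2$. For $j\ge0$, now set
$$n_j=Te^j,\qquad b_j=\beta(n_j)+b_*,\qquad\lambda_j=\sqrt{b_j/n_j},\qquad f_j=\varphi(b_j).$$
Regularity gives $b_j\le b_{j+1}\le b_j+1$. It also gives $\beta(n_j)\le\sqrt T+j\le\sqrt{n_j}$, since $T\ge4$. For $j_*$ large, therefore, $b_j\le2\sqrt{n_j}$ whenever $j\ge j_*$.

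For $j\ge j_*$, call round $t$ *$j$-good* if

1. $n_j/(2\kappa^2)\le N_a(t)\le5\kappa^2n_j$ for every arm;
2. $Z_t\ge\sqrt{2b_j}$;
3. $\|S_t\|^2_{V_t^{-1}}\le2b_j+1$.

Such a round has $KT<t\le5K\kappa^2n_j$, so $\beta(t)\le b_j$. Every good round is thus a crossing.

**Step 1. If $j\ge j_*$ and $\eta\in\lambda_jB$, a $j$-good round exists with $\mathbb P_\eta$-probability at least $1/2$.**

Drop the index $j$. The mean $\mu_a=\langle a,\eta\rangle$ lies in $[2c_a\lambda/\kappa,\ \kappa c_a\lambda/2]$. Let $D$ be the event that, for all arms and all $1\le i\le5\kappa^2n$,
$$|U_a(i)-\mu_ai|\le\kappa\sqrt{20Kn}\qquad\text{and}\qquad U_a(i)-U_a(i-1)\le\log n .$$
By Kolmogorov's maximal inequality, the first condition fails with probability at most $1/4$. The means are bounded, since $\lambda^2\le2/\sqrt n$. A Gaussian tail bound and a union bound show that the second condition fails with probability at most $1/4$ when $j_*$ is large. We now show that $D$ implies a good round.

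Put $k_-=\lfloor b/(\kappa\lambda)\rfloor$ and $k_+=\lceil4\kappa b/\lambda\rceil$. Since $b/\lambda=\sqrt{bn}$ is large, we have $k_-\ge b/(2\kappa\lambda)$ and $k_+\le5\kappa b/\lambda$. Choose $b_*$ so that $\kappa\sqrt{20K}<c_a\sqrt{b_*}/(4\kappa)$ for all arms. For $k\in[k_-,k_+]$, the deviation allowed by $D$ is then less than $c_ak/2$. Two consequences follow.

- If $i\le k/(\kappa\lambda)$, then $\mu_ai\le c_ak/2$, so $U_a(i)<c_ak$.
- If $i=\lfloor\kappa k/\lambda\rfloor$, then $T\le i\le5\kappa^2n$ and $\mu_ai\ge3c_ak/2$, so $U_a(i)\ge c_ak$.

Hence
$$k/(\kappa\lambda)\le\tau_a(k)\le\kappa k/\lambda\qquad\text{for }k_-\le k\le k_+. \tag{8}$$
Since $b/\lambda^2=n$, condition 1 holds at the end of each of these stages. In particular $\tau_a(k)>T$, so the overshoot $o_a=U_a(\tau_a(k))-c_ak$ lies in $[0,\log n]$.

At the end of stage $k$ we have $S=kx+\sum_ao_aa$. The second term is small:
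$$\Big\|\sum_ao_aa\Big\|_{V^{-1}}^2=\sup_u\sum_a\big(2o_a\langle a,u\rangle-\tau_a(k)\langle a,u\rangle^2\big)\le\sum_a\frac{o_a^2}{\tau_a(k)}\le r^2,$$
where $r=\kappa\sqrt{2K/n}\,\log n$. Let $I(k)$ be the information at that time, and put $y_k=k/\sqrt{I(k)}=\|kx\|_{V^{-1}}$. The Cauchy–Schwarz and triangle inequalities give
$$Z\ge y_k-r,\qquad\|S\|_{V^{-1}}\le y_k+r. \tag{9}$$

By (1) and (8), $k\lambda/\kappa\le y_k^2\le\kappa k\lambda$. So $y_{k_-}^2\le b$ and $y_{k_+}^2\ge4b$. For large $j_*$ we have $r\le1/2$, and there is a first $k\in(k_-,k_+]$ with $y_k\ge\sqrt{2b}+r$. Because $I(k)$ is nondecreasing,
$$y_k\le y_{k-1}+1/\sqrt{I(k)}\le\sqrt{2b}+2r .$$
By (9), the end of this stage satisfies condition 2, and also $\|S\|_{V^{-1}}\le\sqrt{2b}+3r$. Since $r\sqrt b=O(n^{-1/4}\log n)$, condition 3 holds when $j_*$ is large.

**Step 2. The likelihood ratio is bounded in good rounds.**

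Let $\mathcal J$ be a finite set of integers that are at least $j_*$, and put $F=\sum_{i\in\mathcal J}f_i$. Let $L_i(t)$ be the average of $\mathcal E_t$ over $\lambda_iB$. We claim that in any $j$-good round,
$$\sum_{i\in\mathcal J}f_iL_i(t)\le C(1+F). \tag{10}$$

For $\eta\in\lambda_iB$, put $y=\|\eta\|_{V_t}$. The ball $B$ is compact and does not contain zero. So (1) and conditions 1 and 3 give
$$C^{-1}b_ie^{j-i}\le y^2\le Cb_ie^{j-i},\qquad\mathcal E_t(\eta)\le\exp\big(y\sqrt{3b_j}-y^2/2\big).$$
Also $|b_i-b_j|\le|i-j|$, so $b_i/b_j$ and $b_j/b_i$ are both at most $1+|i-j|$. Fix a sufficiently large constant $q$ and consider three cases.

- Let $i<j-q$. Then $y^2\ge12b_j$, so $L_i(t)\le1$.
- Let $i>j+q$. Then $y\sqrt{3b_j}\le s:=b_je^{-(i-j)/3}\le b_j/2$, so $L_i(t)\le e^s\le1+se^{b_j/2}$. Since $f_i\le f_j$,
$$f_iL_i(t)\le f_i+b_j^{1+d/2}e^{-b_j/2}e^{-(i-j)/3}\le f_i+Ce^{-(i-j)/3}.$$
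- Let $|i-j|\le q$. Integrating $\mathcal E_t$ over all of $\mathbb R^d$ gives
$$L_i(t)\le\frac{(2\pi)^{d/2}\exp\big(\tfrac12\|S_t\|_{V_t^{-1}}^2\big)}{\lambda_i^d\operatorname{vol}(B)\sqrt{\det V_t}}\le C\,b_i^{-d/2}e^{b_j}.$$
 Thus $f_iL_i(t)\le Ce^{b_j-b_i}\le Ce^q$.

Summing over $i$ proves (10).

**Step 3. Change of measure.**

Let $\sigma$ be the first round that is $j$-good for some $j\in\mathcal J$. This is a stopping time. Average Step 1 over $\eta\in\lambda_iB$, multiply by $f_i$, and sum over $i\in\mathcal J$. With (10), we obtain
$$\frac F2\le\mathbb E_0\Big[\mathbf 1\{\sigma<\infty\}\sum_{i\in\mathcal J}f_iL_i(\sigma)\Big]\le C(1+F)\,\mathbb P_0(\sigma<\infty). \tag{11}$$

We have $f_{j+1}\ge f_j/e$ and $f_j\ge e^{-b_*}\varphi(\beta(n_j))$, and $\varphi\circ\beta$ is nonincreasing. Therefore
$$\sum_{j\ge j_*}f_j\ge e^{-j_*-b_*}\sum_{j\ge0}\varphi(\beta(n_j))\ge e^{-j_*-b_*}\Lambda(\beta).$$
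Let $\mathcal J$ increase to $\{j_*,j_*+1,\dots\}$ in (11). A crossing then has probability at least $c\min\{1,\Lambda(\beta)\}$.

Finally, suppose that $\Lambda(\beta)=\infty$. We can choose $\mathcal J$ with $F\ge1$ and with an arbitrarily large smallest element. By (11) and condition 1, a crossing occurs after any given round with probability at least $1/(4C)$. So infinitely many crossings occur with positive probability.

Arrange the rewards in a table whose $i$-th row holds the $i$-th reward of every arm. The rows are i.i.d. Permuting finitely many rows leaves $\tau_a(k)$ unchanged for all large $k$, and hence leaves $Z_t$ unchanged for all large $t$. By the Hewitt–Savage zero–one law, infinitely many crossings occur with probability one. ∎

## Appendix B: Optimality in the Number of Arms

We prove Theorem 5. Let $n$ be the largest integer with $5d\sqrt n\,(1+\log n)\le K$. Then $\log n=(2-o(1))\log(K/d)$ as $K/d\to\infty$. Take $x=e_d$ and the arms
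$$e_g+y\,e_d,\qquad1\le g\le d-1,\quad y\in n^{-1/2}\mathbb Z,\quad|y|\le2+2\log n .$$
There are at most $K$ of them. They describe a regression with one intercept for each group $g$ and a common slope $\langle x,\theta\rangle$.

For each group in turn, make $n$ pulls as follows. Let $\bar y_i$ and $\bar\xi_i$ be the averages of the first $i$ covariates and rewards in the group. The rewards equal the noise, since $\theta=0$. Start with $y_1=0$. Let $y_{i+1}$ be the point of $n^{-1/2}\mathbb Z$ nearest to $\bar y_i-\operatorname{clip}(\bar\xi_i)$, where clip is the projection onto $[-1,1]$.

Put $D_i=y_{i+1}-\bar y_i$. Then $|D_i|\le2$ and $\bar y_{i+1}=\bar y_i+D_i/(i+1)$. So $|\bar y_i|\le2\log n$, and every requested arm exists. The last round is $t=(d-1)n\le K^2$.

For arrays indexed by the group and by $i<n$, define
$$[u,v]=\sum_{g=1}^{d-1}\sum_{i=1}^{n-1}\frac i{i+1}\,u_{g,i}v_{g,i},\qquad \xi^+_{g,i}=\xi_{g,i+1}.$$
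Eliminating the intercepts shows that $I_t$ is the sum over groups of $\sum_{i\le n}(y_i-\bar y_n)^2$, and that $W_t$ is the sum over groups of $\sum_{i\le n}(y_i-\bar y_n)\xi_i$. The matrix $V_t$ is invertible exactly when the first sum is positive. The usual updating formulas for centered sums give
$$I_t=[D,D],\qquad W_t=[D,\xi^+]-[D,\bar\xi].$$

Let $\nu=(d-1)\sum_{i=2}^n1/i$ and $R=D+\bar\xi$. We need three estimates.

- We have $\mathbb E[\bar\xi,\bar\xi]=\nu$. Within a group, $\operatorname{Cov}(\bar\xi_i^2,\bar\xi_l^2)=2/\max(i,l)^2$, and the groups are independent. Hence $\operatorname{Var}[\bar\xi,\bar\xi]\le4\nu$.
- We have $|R_i|\le n^{-1/2}+(|\bar\xi_i|-1)_+\le n^{-1/2}+\bar\xi_i^2$. So $\mathbb ER_i^2\le2/n+6/i^2$, and $\mathbb E[R,R]\le12(d-1)$.
- The sum $[D,\xi^+]$ consists of martingale differences. Its second moment is at most $\mathbb E[D,D]\le2\nu+24(d-1)$.

As $n\to\infty$, we have $\nu/(d-1)\sim\log n\to\infty$. The inequalities of Markov, Chebyshev and Cauchy–Schwarz now give $I_t/\nu\to1$ and $W_t/\nu\to1$ in probability, uniformly in $d$. Therefore $Z_t/\sqrt\nu\to1$ in the same sense. Since $\nu=(2-o(1))(d-1)\log(K/d)$, both claims of Theorem 5 hold once $K/d$ is large enough. ∎
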